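# Undecidability of Lattice Identities for Conditionally Independent Secrets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that any two secrets in a family can be pooled, and that any two are independent conditionally on the information they share. The family is then a lattice of commuting equivalence relations, also called a linear lattice. In 1985, Haiman gave a complete diagram calculus for the identities of such lattices, leaving their decidability open. We prove that these identities are undecidable, already in nine variables. The same holds for Arguesian lattices and for every class between the two. Thus, free linear lattices and free Arguesian lattices on nine or more generators have unsolvable word problems.

## 1. INTRODUCTION

Let secrets $a$ and $b$ be the remainders of an unknown integer modulo 12 and modulo 18. Together they determine its remainder modulo 36, which we call their *pool* $a\wedge b$. Each of them determines the remainder modulo 6, which we call their *common part* $a\vee b$. Once the common part is fixed, any remaining value of $a$ can occur with any remaining value of $b$. In the notation of Naumov and Nicholls [25],

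$$a\parallel_{a\vee b} b. \tag{1}$$

Condition (1) says that the equivalence relations "same value of $a$" and "same value of $b$" commute. It holds for linear functions of an unknown vector and for homomorphic images of an unknown group element. A family of secrets that is closed under both operations and satisfies (1) is a *linear lattice* [17, 2, 29]. Condition (1) forces non-trivial identities between pools and common parts. One of them is the modular law. Another, the Arguesian law of Jónsson [17], expresses the theorem of Desargues. Haiman [8] showed that these two laws do not imply all the others.

Naumov and Nicholls [25] used diagrams to give a recursively enumerable axiomatization of conditional independence. Closely related diagrams had been used by Haiman [7] to axiomatize the identities of linear lattices. In each case one would like to turn the search for a diagram into a decision procedure. For implications between independence statements, this is impossible by a theorem of Herrmann [11]. Li [21] and Kühne and Yashfe [19] proved the probabilistic counterpart, and Hutchinson [15] and Lipshitz [22] proved the counterpart for implications between lattice equations. All these proofs write a presentation of a group or a semigroup into the hypotheses of an implication.

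An identity has no hypotheses, and this makes a real difference. The identities of subgroup lattices of abelian groups are decidable [16], although the implications are not. Freese [4] showed that the identities of modular lattices are undecidable. Herrmann reduced the number of variables to four [10] and later treated finite modular lattices [13]. For Arguesian and for linear lattices the problem has, to our knowledge, remained open [7, 12]. In this paper we settle both cases for identities in nine or more variables.

The outline of the proof is Freese's. Group relations can be imposed by lattice terms if the group generators are *stable*, meaning that they preserve every element of a certain interval. Freese obtained stable elements by gluing two geometries of different characteristics along a line, which violates the Arguesian law. We glue them along a point, as Hall and Dilworth [9] and Jónsson [18] did, and the result is a linear lattice. The new observation is that this weaker gluing still produces stable elements. The Arguesian law makes the shared interval distributive, and distributivity makes every square root of $-1$ stable. Products of such square roots in a skew field suffice to encode an unsolvable word problem.

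## 2. SYNTAX AND SEMANTICS

**Definition 1.** *Terms are built from variables using the binary operations $\wedge$ and $\vee$. An identity is an expression $s=t$, where $s$ and $t$ are terms.*

We use the protocols of [25], with terms as the names of secrets.

**Definition 2.** *A protocol is a set of functions, called runs, each of which assigns a value to every term. We write $r\equiv_t r'$ if $r(t)=r'(t)$. A protocol satisfies $s=t$ if the relations $\equiv_s$ and $\equiv_t$ coincide. It satisfies $s\parallel_c t$ if, whenever $r_1\equiv_c r_2$, some run agrees with $r_1$ on $s,c$ and with $r_2$ on $t,c$.*

**Definition 3.** *A protocol is closed if, for all terms $s$ and $t$,*

1. *$\equiv_{s\wedge t}$ is the intersection of $\equiv_s$ and $\equiv_t$,*
2. *$\equiv_{s\vee t}$ contains $\equiv_s$ and $\equiv_t$, and the protocol satisfies $s\parallel_{s\vee t}t$.*

**Definition 4.** *A lattice is linear if it is isomorphic to a family of pairwise commuting equivalence relations on a set, with intersection as meet and composition as join.*

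**Lemma 1.** *An identity holds in all closed protocols if and only if it holds in all linear lattices.*

*Proof.* In a closed protocol, $\equiv_{s\vee t}$ is the composition of $\equiv_s$ and $\equiv_t$. This composition is therefore symmetric, so the two relations commute. Hence the relations $\equiv_t$ form a linear lattice, in which each term $t$ has value $\equiv_t$.

Conversely, assign to the variables elements of a linear lattice on a set $\Omega$. Each $\omega\in\Omega$ defines the run that maps $t$ to the class of $\omega$ under the value of $t$. These runs form a closed protocol, and it satisfies exactly the equations that are true under the assignment. □

**Definition 5.** *A lattice is Arguesian if it is modular and, for all its elements $p_0,p_1,p_2,q_0,q_1,q_2$,*

$$(p_0\vee q_0)\wedge(p_1\vee q_1)\le p_2\vee q_2\quad\text{implies}\quad c_{01}\le c_{02}\vee c_{12},$$

*where $c_{ij}=(p_i\vee p_j)\wedge(q_i\vee q_j)$.*

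This condition is equivalent to Jónsson's identity [6].

**Lemma 2 (Jónsson [17]).** *Every linear lattice is Arguesian.*

*Proof.* If $a\subseteq c$ are equivalence relations, then $(a\circ b)\cap c=a\circ(b\cap c)$. This gives modularity. Now let $\omega\,c_{01}\,\omega'$. Choose $m$ and $m'$ with $\omega\,p_0\,m\,p_1\,\omega'$ and $\omega\,q_0\,m'\,q_1\,\omega'$. Points $m$ and $m'$ are related by $p_0\vee q_0$ and by $p_1\vee q_1$. The hypothesis gives a point $m''$ with $m\,p_2\,m''\,q_2\,m'$. Then $\omega\,c_{02}\,m''\,c_{12}\,\omega'$. □

Fix a finitely presented group $H=\langle g_1,\dots,g_m\mid r_1,\dots,r_l\rangle$ whose word problem is $\Sigma^0_1$-complete. The Novikov–Boone construction provides one [27, Chapter 12].

**Theorem 1.** *There is a linear lattice $L_*$ and an algorithm that assigns to each word $w$ in the generators of $H$ an identity in nine variables, such that*

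1. *if $w=1$ in $H$, then the identity holds in every Arguesian lattice,*
2. *if $w\ne1$ in $H$, then the identity fails in $L_*$.*

Sections 3 and 4 develop the notation in which these identities are written.

## 3. FRAMES

Let $F$ be the prime field $\mathbb F_p$ and let $e_1,\dots,e_{30}$ be the standard basis of $F^{30}$. We identify $F^d$ with the span of $e_1,\dots,e_d$. A subspace of $F^{30}$ is *small* if its dimension is at most six.

**Definition 6.** *A frame of characteristic $p$ in a modular lattice $L$ is a lattice homomorphism $P$ from the lattice of subspaces of $F^{30}$ to $L$. We write $\bot$ for $P(0)$ and $I(U)$ for the interval $[\bot,P(U)]$.*

A frame may be constant, and $\bot$ need not be the least element of $L$.

Freese [3] proved that the lattice of subspaces of $\mathbb F_p^{\,n}$ is projective in the class of modular lattices for $4\le n<\infty$. In particular, the canonical map onto it from a free modular lattice has a section. We use this in the following form.

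**Lemma 3 (Freese [3]).** *For each prime $p$ there are terms $\theta^p_W$ in variables $\alpha_V$, where $V$ and $W$ range over the subspaces of $F^{30}$, with two properties. Under any assignment in a modular lattice, the map $W\mapsto\theta^p_W$ is a frame. If $V\mapsto\alpha_V$ is already a frame, then $\theta^p_W=\alpha_W$ for all $W$.*

A frame allows linear maps to act on arbitrary elements of the intervals $I(U)$. Constructions of this kind, and the calculus of the next section, go back to von Neumann [26] and Hutchinson [14]. We prove the facts that we need.

**Lemma 4.** *Let $P$ be a frame. Each linear map $f:U\to U'$ between small subspaces induces a map $f_*:I(U)\to I(U')$. It is given by a term, depending only on $f$, in its argument and the elements $P(W)$. These maps have the following properties.*

1. *$(gf)_*=g_*f_*$. An inclusion of subspaces induces the inclusion of intervals. The projection of $U_1\oplus U_2$ onto $U_1$ sends $x$ to $(x\vee P(U_2))\wedge P(U_1)$.*
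2. *$f_*$ preserves joins, and $f_*P(W)=P(fW)$ for $W\subseteq U$.*
3. *(Lifting) If $\bot\le y\le f_*x$, then $y=f_*x'$ for some $x'\in I(U)$ with $x'\le x$.*
4. *(Linearity) If $\dim U'\le3$ and $h$ is a linear combination of $f,g:U\to U'$, then $h_*x\le f_*x\vee g_*x$.*

*Proof.* Let $\Gamma_f=\{u-fu\mid u\in U\}$. Call $f$ *tame* if $\Gamma_f\cap U'=0$. Inclusions and projections are tame, and so is every map with $U\cap U'=0$. For tame $f$, put

$$f_\flat x=(x\vee P(\Gamma_f))\wedge P(U').$$

Since $U\subseteq\Gamma_f+U'$, modularity gives $f_\flat x\vee P(\Gamma_f)=x\vee P(\Gamma_f)$. If $K\supseteq\Gamma_f$ and $K\cap U'=0$, then every $y\in I(U')$ equals $(y\vee P(K))\wedge P(U')$. Hence, for such $K$,

$$f_\flat x\text{ is the only }y\in I(U')\text{ with }y\vee P(K)=x\vee P(K). \tag{2}$$

Item 2 for $f_\flat$ follows from (2). So does item 3, with $x'=x\wedge(y\vee P(\Gamma_f))$.

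Consider $f:U\to U'$ and $g:U'\to U''$. We claim that

$$\text{if }U'\cap(U+U'')=0\text{ and }gf\text{ is tame, then }(gf)_\flat=g_\flat f_\flat. \tag{3}$$

The subspace $K=\Gamma_f+\Gamma_g$ contains $\Gamma_{gf}$. If $(u-fu)+(u'-gu')$ lies in $U''$, then $u'=fu$, so this vector lies in $\Gamma_{gf}\cap U''=0$. Thus $K\cap U''=0$. Since $g_\flat f_\flat x\vee P(K)=x\vee P(K)$, the claim follows from (2).

For arbitrary $f$, choose an isomorphism $m:U\to M$ with $M\cap(U+U')=0$, and put $f_*=(fm^{-1})_\flat\,m_\flat$. To compare two choices $m$ and $m'$, take a third one, $m''$, whose range meets $U+U'+M+M'$ trivially. There is room for it in $F^{30}$. By (3),

$$(fm^{-1})_\flat\, m_\flat=(fm''^{-1})_\flat\,(m''m^{-1})_\flat\, m_\flat=(fm''^{-1})_\flat\, m''_\flat,$$

and the same holds for $m'$. So $f_*$ is well defined. It inherits items 2 and 3, and by (3) it equals $f_\flat$ when $f$ is tame.

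To compose $f$ and $g$, choose $m:U\to M$ and $m':U'\to M'$ so that $M$, $M'$, and $U+U'+U''$ are independent. Two applications of (3) give

$$g_*f_*=(gm'^{-1})_\flat\,m'_\flat\,(fm^{-1})_\flat\,m_\flat=(gfm^{-1})_\flat\,m_\flat=(gf)_*.$$

This completes item 1.

Every scalar is a sum of ones, so in item 4 it suffices to treat $h=f+g$. Choose isomorphisms $\iota_k:U'\to U_k$ for $k=1,2$, with $U_1\cap U_2=0$. Let $y=(\iota_1f+\iota_2g)_*x$. Its two projections are $y_1=(\iota_1f)_*x$ and $y_2=(\iota_2g)_*x$. By modularity,

$$y\le(y_1\vee P(U_2))\wedge(y_2\vee P(U_1))=y_1\vee y_2.$$

Now apply the map $U_1\oplus U_2\to U'$ that equals $\iota_k^{-1}$ on $U_k$. □

In particular, linear isomorphisms induce lattice isomorphisms. By linearity, $(-f)_*=f_*$ whenever $\dim U'\le3$.

## 4. RELATIONS

Fix a frame. Elements of $I(F^1)$ are called *parts*, and elements of $I(F^2)$ are called *relations*. The largest part is $A=P(F^1)$. One may think of $A$ as an abelian group, of parts as its subgroups, and of relations as subgroups of $A\times A$.

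For a part $B$ and a relation $R$, define the following images:

- $B_i$ is the image of $B$ under $s\mapsto se_i$, so that $B_1=B$;
- $\Delta(B)$ is the image of $B$ under $s\mapsto(s,-s)$;
- $R_{ij}$ is the image of $R$ under $(s,t)\mapsto se_i+te_j$, for $i\ne j$.

Let $\pi,\pi':F^2\to F^1$ be the maps $(s,t)\mapsto s$ and $(s,t)\mapsto t$.

**Definition 7.** *The converse of a relation $R$ is $R^\circ=R_{21}$. The relation $R;R'$ and the part $R[B]$ are determined by*

$$(R;R')_{13}=(R_{12}\vee R'_{23})\wedge(A_1\vee A_3),\qquad R[B]_2=(B_1\vee R_{12})\wedge A_2.$$

*Let $\mathrm{Fix}(R)=\pi_*(R\wedge\Delta(A))$. For parts $N$ and $S$, let $E(N,S)=\Delta(S)\vee N_1\vee N_2$.*

All these operations are given by terms and are monotone. Permutations of the coordinates of $F^4$ induce automorphisms of $I(F^4)$, so the two displayed formulas hold for any distinct indices up to four. Note that $\pi_*R=R^\circ[A]$, $R\wedge A_1=R^\circ[\bot]$, and $E(N,S)^\circ=E(N,S)$. By linearity,

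$$B_1\vee\Delta(S)=B_2\vee\Delta(S)\quad\text{whenever }B\le S. \tag{4}$$

**Lemma 5.** *Let $N\le S$ be parts.*

1. *Composition is associative, $(R;R')^\circ=R'^\circ;R^\circ$, and $(R;R')[B]=R'[R[B]]$.*
2. *$E(N,S)[B]=N\vee(B\wedge S)$.*
3. *$R;R^\circ=E(R^\circ[\bot],R^\circ[A])$.*
4. *If $N\le R^\circ[\bot]$ and $R^\circ[A]\le S$, then $E(N,S);R=R$.*

*Proof.* 1. By modularity,

$$(R_{12}\vee R'_{23}\vee R''_{34})\wedge(A_1\vee A_3\vee A_4)=(R;R')_{13}\vee R''_{34}.$$

Hence $((R;R');R'')_{14}=(R_{12}\vee R'_{23}\vee R''_{34})\wedge(A_1\vee A_4)$. The other bracketing gives the same element by symmetry. Likewise, both $(R;R')[B]_3$ and $R'[R[B]]_3$ equal $(B_1\vee R_{12}\vee R'_{23})\wedge A_3$. The rule for the converse follows by exchanging the indices 1 and 3.

2. By (4) and modularity, $E(N,S)[B]_2=N_2\vee((B_1\vee\Delta(S))\wedge A_2)$. Since $\Delta(S)\le S_1\vee A_2$,

$$(B_1\vee\Delta(S))\wedge(S_1\vee A_2)=(B\wedge S)_1\vee\Delta(S)=(B\wedge S)_2\vee\Delta(S).$$

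The meet of this element with $A_2$ is $(B\wedge S)_2$, because $\Delta(S)\wedge A_2=\bot$.

3. Let $C=\pi_*R$. By linearity, $R_{12}\vee R_{32}=R_{12}\vee\Delta(C)_{13}$. Meeting with $A_1\vee A_3$ gives $(R;R^\circ)_{13}=(R\wedge A_1)\vee\Delta(C)_{13}$. Now use (4).

4. By (4), linearity, and $N_1\le R_{13}$, we have $E(N,S)_{12}\vee R_{23}=\Delta(S)_{12}\vee R_{13}$. The meet of this element with $A_1\vee A_3$ is $R_{13}$. □

## 5. IDENTITIES

We first turn the word problem of $H$ into a question about commutation, following Mihailova [24]. Take generators $g_1,\dots,g_m,h_1,\dots,h_m,\kappa$ and the commutators

$$[g_i,h_j],\qquad[\kappa,g_ih_i],\qquad[\kappa,r_j(g)], \tag{5}$$

with all possible indices. Let $k=4m+2$. Replace the $i$-th of the $2m+1$ generators by the product $y_{2i-1}y_{2i}$ of two new letters. This turns the words (5) into words $u_1,\dots,u_d$ in $y_1,\dots,y_k$. It turns $[\kappa,w(g)]$ into a word that we denote by $\hat w$.

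**Lemma 6.** *If $w=1$ in $H$, then any elements $y_1,\dots,y_k$ of a group that satisfy $u_1=\dots=u_d=1$ also satisfy $\hat w=1$.*

*Proof.* The element $w(g)$ is a product of conjugates $v(g)\,r_j(g)^{\pm1}v(g)^{-1}$. Every $h_i$ commutes with every $g_j$, so we may replace $v(g)$ by $v(g_1h_1,\dots,g_mh_m)$. All factors then commute with $\kappa$. □

For a word $u$ and relations $Y^1,\dots,Y^k$, let $u(Y)$ be obtained by reading $y_i$ as $Y^i$, product as composition, and inverse as converse. Let $\sigma$ be the map $(s,t)\mapsto(t,-s)$ on $\mathbb F_3^2$.

**Definition 8.** *Take a variable $\alpha_V$ for each subspace of $\mathbb F_3^{30}$, a variable $\beta_V$ for each subspace of $\mathbb F_2^{30}$, and variables $\xi^1,\dots,\xi^k$. Define the following terms, where the notation of Sections 3 and 4 refers to $P$.*

1. *$P(W)=\theta^3_W$.*
2. *$Q(W)$ is $\theta^2_W$ with $\beta_V\vee A_2$ substituted for its variable with index $V$.*
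3. *$B^-=A\wedge Q(0)$ and $B^+=A\wedge Q(\mathbb F_2^1)$.*
4. *$R^i=(\xi^i\vee B^-_1\vee B^-_2)\wedge(B^+_1\vee B^+_2)$ and $X^i=R^i\wedge\sigma_*R^i$.*
5. *$S=\bigwedge_iX^i[A]$ and $N=S\wedge\bigvee_iX^i[\bot]$.*
6. *$Y^i=E(N,S);X^i;E(N,S)$.*
7. *$S'=\bigwedge_j\mathrm{Fix}(u_j(Y))$.*

*The identity $\varepsilon_w$ is*

$$E(N,S');\hat w(Y)=E(N,S').$$

This identity is computable from $w$, and its list of variables does not depend on $w$. We reduce that list to nine variables in Section 8.2.

## 6. EXAMPLE

This section evaluates $\varepsilon_w$ in one linear lattice. Let $D$ be a countably infinite skew field of characteristic 3, and let $n=\max(30,2k)$. Give the set $D$ a second, unrelated addition that makes it a vector space $D'$ over $\mathbb F_2$.

Let $\Omega=D^n\times D^{29}$. We define two families of equivalence relations on $\Omega$.

- For a left subspace $V$ of $D^n$, the relation $\lambda(V)$ holds between $(a,b)$ and $(a',b')$ if $b=b'$ and $a-a'\in V$.
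- For a subspace $W$ of $\mathbb F_2^{30}$, the relation $\mu(W)$ holds if the difference of $(a_1,b)$ and $(a'_1,b')$, computed in $(D')^{30}$, lies in $D'\otimes W$.

Let $L(D)$ be the set of all these relations.

**Proposition 1.** *$L(D)$ is a linear lattice.*

*Proof.* Each of $\lambda$ and $\mu$ takes intersections to intersections and sums to compositions. Let $V_0$ be the hyperplane $a_1=0$. Then $\lambda(V_0)=\mu(0)$ and $\lambda(D^n)=\mu(\mathbb F_2^1)$. Hence

$$\lambda(V)\circ\mu(W)=\lambda(V+V_0)\circ\mu(W),\qquad\lambda(V)\cap\mu(W)=\lambda(V)\cap\mu(W\cap\mathbb F_2^1).$$

The first relation is $\mu(W)$ or $\mu(W+\mathbb F_2^1)$. It is symmetric, so $\lambda(V)$ and $\mu(W)$ commute. The second relation is $\lambda(V\cap V_0)$ or $\lambda(V)$. □

From now on we identify $V$ with $\lambda(V)$. For nonzero $c\in D$, let $\mathrm{gr}(c)=\{se_1-sce_2\mid s\in D\}$.

**Proposition 2.** *Let $j_1,\dots,j_k\in D$ be square roots of $-1$. Assign to $\alpha_V$ the $D$-span of $V$, to $\beta_V$ the relation $\mu(V)$, and to $\xi^i$ the subspace $\mathrm{gr}(j_i)$. If $u_1(j)=\dots=u_d(j)=1$ and $\hat w(j)\ne1$, then $\varepsilon_w$ fails under this assignment.*

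*Proof.* By Lemma 3, $P(W)$ is the $D$-span of $W$. Thus, each $f_*$ is the ordinary image under the $D$-linear extension of $f$. Direct computation gives

$$\mathrm{gr}(c);\mathrm{gr}(c')=\mathrm{gr}(cc'),\qquad\mathrm{gr}(c)^\circ=\mathrm{gr}(c^{-1}),\qquad\sigma_*\mathrm{gr}(c)=\mathrm{gr}(-c^{-1}).$$

Since $A_2\le\mu(0)$, Lemma 3 also gives $Q=\mu$. Hence $B^-=\bot$ and $B^+=A$. Because $-j_i^{-1}=j_i$, we have $X^i=\mathrm{gr}(j_i)$. It follows that $N=\bot$, $S=A$, $E(N,S)=\mathrm{gr}(1)$, and $Y^i=\mathrm{gr}(j_i)$. Each of $u_1(Y),\dots,u_d(Y)$ equals $\mathrm{gr}(1)$, so $S'=A$. The two sides of $\varepsilon_w$ are therefore $\mathrm{gr}(\hat w(j))$ and $\mathrm{gr}(1)$. □

## 7. SOUNDNESS

We now show that $\varepsilon_w$ holds in all Arguesian lattices when $w=1$ in $H$. Fix an Arguesian lattice and an arbitrary assignment in it. By Lemma 3, $P$ and $Q$ are frames of characteristics 3 and 2. All arguments of the terms $Q(W)$ lie above $A_2$, so

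$$A_2\le Q(0). \tag{6}$$

In particular, $B^-\le B^+$ are parts of the frame $P$.

### 7.1 Diamonds

Three elements form a *diamond* if their pairwise meets coincide and their pairwise joins coincide. A diamond is *trivial* if its three elements are equal. The next lemma is the only place where we need more than modularity.

**Lemma 7.** *Every diamond in the interval $[B^-,B^+]$ is trivial.*

*Proof.* Let $x,y,z$ be such a diamond, with pairwise meet $u$ and pairwise join $v$. Put $\bar B=B\vee Q(0)$ and $A'=Q(\mathbb F_2^1)$. Since $B^+\wedge Q(0)=B^-$, the map $B\mapsto\bar B$ embeds $[B^-,B^+]$ into the lattice $[Q(0),A']$ of parts of $Q$. We will apply Definition 5 to two elements taken from $Q$ and four taken from $P$.

*Step 1: the frame $Q$.* In this step the notation of Sections 3 and 4 refers to $Q$. Let

$$p_2=\bar z_2,\qquad q_2=\Delta(\bar z),$$

$$T=(\bar x\vee p_2)\wedge(\bar y\vee q_2),\qquad T'=(\bar y\vee p_2)\wedge(\bar x\vee q_2).$$

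By (4), $\bar z\le p_2\vee q_2$. Consider the automorphism $\tau(s,t)=(s+t,t)$. The map $\tau_*$ fixes $\bar x$ and $\bar y$. Since the characteristic is 2, it exchanges $p_2$ and $q_2$. By linearity,

$$T'=\tau_*T\le T\vee\pi'_*T\le T\vee\bar z.$$

By modularity, $T\wedge A'=\bar x\wedge\bar y\le\bar z$. Therefore,

$$(T\vee T')\wedge A'\le(T\vee\bar z)\wedge A'=\bar z. \tag{7}$$

*Step 2: the frame $P$.* From here on the notation refers to $P$. Let $q_0$ be the image of $y$ under $s\mapsto(s,s)$, and let

$$p_0=x_1,\qquad p_1=y_1\vee z_2,\qquad q_1=\Delta(x).$$

By (6),

$$p_0,q_1\le\bar x\qquad\text{and}\qquad p_1,q_0\le\bar y. \tag{8}$$

Let $o=(p_0\vee q_0)\wedge(p_1\vee q_1)$. For $f(s,t)=(s+t,t)$ and $f'(s,t)=(s+t,-s)$, we have

$$f_*(x_1\vee y_2)=p_0\vee q_0,\qquad f'_*(x_1\vee y_2)\le p_1\vee q_1.$$

By lifting, $o=f_*o'$ for some $o'\le x_1\vee y_2$. Since $(f-f')(s,t)=(0,s+t)$, linearity gives

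$$(\pi_*o)_2=(f-f')_*o'\le p_1\vee q_1.$$

By modularity and item 2 of Lemma 5,

$$(p_1\vee q_1)\wedge A_2=z_2\vee((y_1\vee\Delta(x))\wedge A_2)=z_2\vee(x\wedge y)_2=z_2.$$

Hence $\pi_*o\le z$, and so $o\le z\vee A_2\le\bar z\le p_2\vee q_2$.

*Step 3: comparison.* We have verified the hypothesis of Definition 5. By (8), its conclusion gives $c_{01}\le T\vee T'$. Also $c_{01}\le\bar v\le A'$. Thus, $c_{01}\le\bar z$ by (7), and

$$\pi_*c_{01}=(c_{01}\vee A_2)\wedge A\le\bar z\wedge A=z\vee B^-=z. \tag{9}$$

The map $(\pi'-\pi)_*$ takes $x_1\vee y_2$ to $v$. By lifting, there is $Z\le x_1\vee y_2$ with $(\pi'-\pi)_*Z=z$. Let $f''(s,t)=(s+t,t-s)$. Then

$$f''_*Z\le f''_*(x_1\vee y_2)=q_1\vee q_0,$$

and, by linearity, $f''_*Z\le v_1\vee z_2=p_0\vee p_1$. So $f''_*Z\le c_{01}$, and (9) gives $(\pi+\pi')_*Z\le z$.

In characteristic 3, both $\pi$ and $\pi'$ are linear combinations of $\pi+\pi'$ and $\pi'-\pi$. Hence $\pi_*Z\le x\wedge z=u$ and $\pi'_*Z\le y\wedge z=u$. By linearity again, $z=(\pi'-\pi)_*Z\le u$. Then $x=x\vee z=v$ and $y=y\vee z=v$, so $u=v$. □

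### 7.2 Stable Relations

**Definition 9.** *For parts $N\le S$, let $G(N,S)$ be the set of relations $R$ such that, for every part $B$,*

$$R[B]=R^\circ[B]=N\vee(B\wedge S).$$

Such relations play the role of the stable elements of [4]. The next lemma has an antecedent in module theory, where distributivity is known to restrict how endomorphisms can move submodules [28].

**Lemma 8.** *Let $X$ be a relation such that $\sigma_*X=X$, $B^-\le X[\bot]$, and $X[A]\le B^+$. Then $X\in G(X[\bot],X[A])$.*

*Proof.* Let $\nu(s,t)=(s,-t)$. The first assumption says that $\nu_*X=X^\circ$. The lattice automorphism $\nu_*$ fixes $B_1$ and $B_2$ for every part $B$. Applying it to the formula that defines $X[B]$, we get $X[B]=X^\circ[B]$.

Write $J$ for the interval $[X[\bot],X[A]]$ and $E$ for $E(X[\bot],X[A])$. By Lemma 5,

$$X[X[B]]=(X;X^\circ)[B]=E[B].$$

So $B\mapsto X[B]$ is an order-preserving involution of $J$, and thus a lattice automorphism of $J$. We claim that it is the identity.

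Take $B\in J$. Let $C=X[B]$ and $u=B\wedge C$, so that $X[u]=u$. Since $B\le\pi_*X$, lifting gives a relation $Z\le X$ with $\pi_*Z=B$. By linearity and Definition 7, every relation $Z'\le X$ satisfies

$$\pi'_*Z'\le X[\pi_*Z']\qquad\text{and}\qquad\pi_*Z'\le X[\pi'_*Z']. \tag{10}$$

For $Z'=Z$, this gives $\pi'_*Z\le C\le X[X[\pi'_*Z]]=X[\bot]\vee\pi'_*Z$. Hence $u\vee\pi'_*Z=C$.

Let $M=u\vee(\pi+\pi')_*Z$. By linearity, each of $B$, $C$, and $M$ lies below the join of the other two. By modularity and lifting,

$$M\wedge B=u\vee(\pi+\pi')_*Z'$$

for some $Z'\le Z$. Both $\pi_*Z'$ and $(\pi+\pi')_*Z'$ lie below $B$, so $\pi'_*Z'\le B\wedge C=u$. By (10), $\pi_*Z'\le X[u]=u$. Therefore $M\wedge B=u$. Exchanging the roles of $\pi$ and $\pi'$ gives $M\wedge C=u$.

Thus $B,C,M$ is a diamond in $[B^-,B^+]$. By Lemma 7, $B=C$, which proves the claim. Finally, $X=E;X$ by Lemma 5. So, for an arbitrary part $B$, we have $X[B]=X[E[B]]=E[B]$. □

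**Lemma 9.** *Let $N\le S'\le S$ be any parts. Put $E=E(N,S)$ and $E'=E(N,S')$.*

1. *$G(N,S)$ is a group under composition, with unit $E$ and with converse as inverse.*
2. *The map $R\mapsto E';R$ is a homomorphism from $G(N,S)$ to $G(N,S')$.*
3. *Each $R\in G(N,S)$ satisfies $N\le\mathrm{Fix}(R)\le S$. If $S'\le\mathrm{Fix}(R)$, then $E';R=E'$.*

*Proof.* 1. By Lemma 5, the set $G(N,S)$ contains $E$ and is closed under composition and converse. By the same lemma, its elements satisfy $E;R=R$ and $R^\circ;R=E$.

2. By item 4 of Lemma 5 and by taking converses, $E;E'=E';E=E';E'=E'$. Let $R\in G(N,S)$ and $T=R;E'$. Then $T[B]=T^\circ[B]=E'[B]$ for all $B$, so $T\in G(N,S')$. Hence

$$R;E';R^\circ=T;T^\circ=E'.$$

Composing with $R$ on the right gives $R;E'=E';R$. Since $E'$ is idempotent and commutes with every element of $G(N,S)$, the map is a homomorphism.

3. The first assertion follows from $\Delta(N)\le N_1\vee N_2\le R$ and $\pi_*R=S$. By lifting, $R\wedge\Delta(A)=\Delta(B)$ for some part $B$, and applying $\pi_*$ shows that $B=\mathrm{Fix}(R)$. So $S'\le\mathrm{Fix}(R)$ implies $E'\le R$. Put $T=E';R$. Then $E'\le T$, and hence $E'\le T^\circ$. Therefore $T=T;E'\le T;T^\circ=E'$. □

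### 7.3 Soundness: final steps

**Lemma 10.** *If $w=1$ in $H$, then $\varepsilon_w$ holds in every Arguesian lattice.*

*Proof.* We use the terms of Definition 8. Since $\sigma^2=-\mathrm{id}$, the automorphism $\sigma_*$ is an involution. Hence $\sigma_*X^i=X^i$. The elements $B^-_1\vee B^-_2$ and $B^+_1\vee B^+_2$ are fixed by $\sigma_*$, so $X^i$ lies between them. By Lemma 8, $X^i\in G(X^i[\bot],X^i[A])$.

Let $E=E(N,S)$. For any part $B$, the part $C=E[B]$ lies in $[N,S]$. Since $S\le X^i[A]$ and $S\wedge X^i[\bot]\le N$, modularity gives

$$Y^i[B]=E[X^i[\bot]\vee C]=C\vee(S\wedge X^i[\bot])=C.$$

The same computation applies to the converse of $Y^i$. Thus, all $Y^i$ belong to $G(N,S)$.

By item 3 of Lemma 9, $N\le S'\le S$, and the homomorphism $R\mapsto E(N,S');R$ sends every $u_j(Y)$ to the unit. By Lemma 6, it also sends $\hat w(Y)$ to the unit. This is the statement $\varepsilon_w$. □

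## 8. COMPLETENESS

It remains to refute $\varepsilon_w$ whenever $w\ne1$ in $H$. By Proposition 2, this is a question about skew fields.

### 8.1 The Skew Field

Macintyre [23] first encoded word problems in skew fields. We need an encoding whose generators are square roots of $-1$. We derive it from two classical theorems.

- *(Mal'cev–Neumann [20, §14])* If a bi-orderable group acts by automorphisms on a field, then the resulting skew group ring embeds in a skew field. Free groups and their finite direct products are bi-orderable.
- *(Cohn [1])* Any two skew fields with a common subfield embed in a third skew field, by embeddings that agree on that subfield.

**Lemma 11.** *Let $c$ be a nonzero element of infinite multiplicative order in a skew field of characteristic 3. In some larger skew field, $c$ is a product of two square roots of $-1$.*

*Proof.* Write $\mathbb F_9=\mathbb F_3(i)$, where $i^2=-1$. The skew polynomial ring $\mathbb F_9[t]$ with $ti=-it$ is a principal ideal domain, so it has a skew field of fractions. There, the element $\gamma=(1-t)(1+t)^{-1}$ satisfies $\gamma i=i\gamma^{-1}$. Hence $(i\gamma)^2=-1$, and $\gamma=(-i)(i\gamma)$ is a product of two square roots of $-1$.

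Both $c$ and $\gamma$ are transcendental over $\mathbb F_3$. Identify $\mathbb F_3(c)$ with $\mathbb F_3(\gamma)$ by $c\mapsto\gamma$, and apply Cohn's theorem. □

**Lemma 12.** *There is a countably infinite skew field $D$ of characteristic 3, containing square roots $j_1,\dots,j_k$ of $-1$, such that $u_1(j)=\dots=u_d(j)=1$ and $\hat w(j)\ne1$ whenever $w\ne1$ in $H$.*

*Proof.* Let $\Phi$ be the free group on $g_1,\dots,g_m$. Let $K$ be the field of rational functions over $\mathbb F_3$ in indeterminates $\kappa_\eta$, one for each $\eta\in H$. The group $\Phi\times\Phi$ acts on $K$ by

$$(a,b)\cdot\kappa_\eta=\kappa_{a\eta b^{-1}}.$$

Embed the skew group ring in a skew field. Interpret $g_i$ as $(g_i,1)$, $h_i$ as $(1,g_i)$, and $\kappa$ as $\kappa_1$. The element $(a,b)$ commutes with $\kappa_1$ exactly when $a=b$ in $H$. So all commutators (5) equal 1, while $[\kappa,w(g)]\ne1$ whenever $w\ne1$ in $H$.

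These $2m+1$ elements have infinite order. Apply Lemma 11 to each in turn, writing the $i$-th as $j_{2i-1}j_{2i}$. Let $D$ be the skew field generated by $j_1,\dots,j_k$. □

### 8.2 Completeness: final steps

*Proof of Theorem 1.* Let $L_*=L(D)$, where $D$ is given by Lemma 12. If $w\ne1$ in $H$, then $\varepsilon_w$ fails in $L_*$ under the assignment of Proposition 2. This assignment does not depend on $w$. We show that its values lie in a sublattice generated by nine elements.

Gelfand and Ponomarev [5] proved that the lattice of subspaces of $\mathbb F_p^{\,n}$ is generated by four elements when $p$ is prime and $3\le n<\infty$. So four elements generate all relations $\mu(W)$. Four more generate the $D$-spans of all subspaces of $\mathbb F_3^{\,n}$. As the ninth element, take the span $V$ of the vectors $e_{2i-1}-j_ie_{2i}$ for $1\le i\le k$.

The meet of $V$ with the span of $e_{2i-1}$ and $e_{2i}$ is $D(e_{2i-1}-j_ie_{2i})$. For $i=1$, this is $\mathrm{gr}(j_1)$. For $i>1$, join it with the span of $e_{2i-1}-e_1$ and $e_{2i}-e_2$, and then meet with the span of $e_1$ and $e_2$. The result is $\mathrm{gr}(j_i)$.

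For each variable of Definition 8, fix a term in nine variables that expresses its value through these nine elements. Substitute these finitely many terms into $\varepsilon_w$. The resulting identity is computable from $w$, and it fails in $L_*$ if $w\ne1$ in $H$. If $w=1$ in $H$, then it holds in all Arguesian lattices by Lemma 10, because substitution preserves validity. □

**Corollary 1.** *For every class of Arguesian lattices that contains $L_*$, the set of its identities in nine variables is undecidable. For each finite $n\ge9$, the word problems of the free linear lattice and of the free Arguesian lattice on $n$ generators are $\Sigma^0_1$-complete.*

*Proof.* The lower bounds follow from Theorem 1 and Lemma 2. Definitions 3 and 5 are expressible by recursive sets of first-order axioms, in the first case with one binary predicate $\equiv_t$ for each term $t$. By Lemma 1 and Gödel's completeness theorem, both sets of identities are recursively enumerable. □

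**Corollary 2.** *Given three distinct terms $s,t,c$ in nine variables, it is undecidable whether $s\parallel_c t$ holds in all closed protocols.*

*Proof.* In a closed protocol, $s\parallel_c(s\wedge s)$ holds exactly when $\equiv_c$ is contained in $\equiv_s$. For $c=a\vee b$ and $s=a\wedge b$, this is equivalent to the identity $a=b$. □

**Corollary 3.** *Some identity in nine variables holds in all closed protocols with finitely many runs, but not in all closed protocols.*

*Proof.* The identities that fail in some lattice of commuting equivalence relations on a finite set are recursively enumerable. If they included every nine-variable identity that fails in a linear lattice, then the valid ones would be decidable, contrary to Corollary 1. □

## 9. CONCLUSION

Diagrams enumerate the valid properties of conditional independence [25] and the valid identities of linear lattices [7]. We have shown that such an enumeration cannot be replaced by a decision procedure even for identities, where the only assumption about the secrets is the uniform condition (1). Consequently, no computable function bounds the size of the shortest proof of a nine-variable identity in Haiman's calculus.

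Two limits of the result should be noted. First, identities in three variables are decidable, because the free modular lattice on three generators is finite, and our proof does not settle the cases of four to eight variables. Second, the counterexample relies on two unrelated additions on one set of values. The theorem therefore applies only to classes that contain such a lattice, and it makes no claim about lattices of normal subgroups or about probabilistic independence.
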